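# Instance Optimality for Multiple Relational Queries under Pure User-Level Differential Privacy: Key Joins versus Many-to-Many Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single select-join-aggregate query can be answered under user-level differential privacy (DP) with nearly optimal error on every instance. For $d$ queries, existing mechanisms can miss the optimum for the given workload and instance by a factor polynomial in $d$. We ask when this gap can be closed. The benchmark is the best mechanism tailored to the instance's down-neighborhood, in which a limited number of users withdraw any part of their data.

Fix a schema with $b$-bit tuples and $\varepsilon\le 1/2$. For every workload of key joins, we give a pure $\varepsilon$-DP mechanism whose maximum error is within $\tilde O(b^{3/2})$ of this benchmark on every instance, at radius $O(d/\varepsilon)$. No limit is placed on a user's contribution, and tuples may have several owners. The mechanism is not computationally efficient.

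The restrictions to key joins and to maximum error cannot be dropped. Using private information retrieval, we construct a workload over one many-to-many join, with $b=d^{o(1)}$ for fixed $\varepsilon$, on which every $\varepsilon$-DP mechanism has optimality ratio $\Omega(d)$. Basic composition is essentially optimal there. For $\ell_2$ error, even a key-join workload with $b=O(\log d)$ can force a ratio of $2^{\Omega(\sqrt{\log d})}$.

**Keywords:** Differential privacy; instance optimality; multiple queries; private information retrieval

## 1 INTRODUCTION

Over a flat table, the error needed to answer linear queries privately is governed by the geometry of the workload, and nearly optimal mechanisms are known for each workload [4, 17, 23]. In a relational database, the error must also depend on the instance, because one user may own a single tuple and another a million. This paper asks whether one mechanism can adapt optimally to both the workload and the instance.

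### 1.1 Instance Optimality in Relational Databases

No private mechanism can match every competitor on every instance, since a competitor may hard-code one answer. The standard remedy [10, 18] requires the competitor to be accurate on a *down-neighborhood* of the instance $\mathbf I$. This consists of the sub-instances in which at most $\rho$ users have withdrawn some or all of their tuples.

Let $\mathcal L_\rho(\mathbf I)$ be the smallest error that a private mechanism designed for $\mathbf I$ can guarantee there. A mechanism has *optimality ratio* $c$ if its error is at most $c\,\mathcal L_\rho(\mathbf I)$ on every $\mathbf I$. For one select-join-aggregate (SJA) query and constant $\varepsilon$, R2T [10] achieves a polylogarithmic ratio.

### 1.2 From One Query to a Workload

Running R2T on each of $d$ queries multiplies the ratio by about $d$ under pure DP. Dong, Sun and Yi [11] treat the queries jointly under approximate DP. They add Gaussian noise scaled to $\mathrm{DS}_{\mathbf Q}(\mathbf I)$, the largest $\ell_2$ norm of a user's contribution.

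Their bound is tight in the worst case over workloads, but it uses only the lengths of the contributions. Take $d$ cumulative counts over dates, with many users who each own one tuple from an early date. Their noise is $\Omega(\sqrt d)$ per query, although polylogarithmic error is possible. Adapting to the full geometry of the contributions raises two difficulties.

*Difficulty 1: The geometry is private.* A tailored mechanism knows in which directions the users of $\mathbf I$ can move the answer. A general mechanism must match its accuracy without disclosing those directions.

*Difficulty 2: A user is not a row.* There can be doubly exponentially many (in $b$) possible users, so flat-table bounds that are polylogarithmic in the universe size become useless. Moreover, a tuple such as a lineitem may belong to both a customer and a supplier. This is the implicit self-join of [11].

### 1.3 Our Results

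Throughout, the schema is fixed, $d\ge2$ and $0<\varepsilon\le1/2$. Privacy is pure and error is the maximum over the queries, unless stated otherwise.

We first study *key joins*, in which one root tuple determines all other private tuples of a join result through foreign keys. The class includes star and snowflake joins with arbitrary predicates, grouping and implicit self-joins. All eight TPC-H workloads of [11] belong to it.

In Section 4 we define the *volume sensitivity* $\Delta(\mathbf I)$, a $d$-query analogue of downward sensitivity. We prove that $\mathcal L_\rho(\mathbf I)=\Omega(\Delta(\mathbf I))$ for $\rho\ge d/(2\varepsilon)$. We then give one $\varepsilon$-DP mechanism whose error on every instance is, with probability $9/10$,

$$O\Big(\big((b+\log d)^{3/2}\log^4 d+\log\log(4+\Delta(\mathbf I))\big)\cdot\Delta(\mathbf I)\Big).\tag{1}$$

We abbreviate the factor in (1) as $\tilde O(b^{3/2})$. A polynomial dependence on $b$ is necessary, and the radius is optimal up to a factor polynomial in $b$ and $\log d$.

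Section 5 shows that the theorem does not extend to general joins. For fixed $\varepsilon$, we build a workload over a self-join-free join of two tables, with $b=d^{o(1)}$, for which every ratio is at least $d/24$, whatever the radius. Composition achieves $d^{1+o(1)}$ on this workload, while key joins of the same width and weight range admit $d^{o(1)}$. The hard instances have users with $2^{d^{o(1)}}$ tuples each. Allowing approximate DP still leaves a ratio of $d^{1/4}/\mathrm{polylog}\,d$. We also rule out a ratio polynomial in $b$ and $\log d$ for key joins under $\ell_2$ error.

Our upper bound is information-theoretic and is optimal among pure-DP mechanisms. The mechanism of [11] runs in polynomial time and, being only approximately private, can be more accurate on some instances.

## 2 RELATED WORK

User-level DP with foreign keys was formalized in [19]. Down-neighborhood guarantees are known for one SJA query [10], one monotone function [14] and one arbitrary real-valued function [20]. Related benchmarks have been studied for mean estimation [9, 18]. For vector-valued SJA queries, the closest work is [11], and DP-S4S [25] addresses scalability. Afzali, Ashtiani and Smith [1] privately return a point in the convex hull of a function's values on a down-neighborhood. That hull can be much wider than the optimal error. Ghazi et al. [16] release many queries over joins under tuple-level DP, with guarantees for worst-case workloads.

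For flat tables, Hardt and Talwar [17] introduced volume lower bounds, and [4, 5, 23] developed workload-dependent upper bounds. Our parameter $\Delta$ adapts their volume bound and the determinant bound of Lovász, Spencer and Vesztergombi [21].

Our upper bound combines volume sampling [8], Maurey's empirical method [24] and the fat-shattering dimension [2], which Roth [26] applied to private query release. Its scores are inverse sensitivities [3], and its threshold is chosen with the sparse vector technique as in [11]. Fitzsimons [15] recently applied Maurey's method to Hamming balls of datasets, obtaining the optimal worst-case pure-DP rate for flat tables. Chen, Sridharan and Steurer [7] run the exponential mechanism over sketches of witnesses. To our knowledge, no earlier mechanism for user-level workloads has a ratio polylogarithmic in $d$.

## 3 PRELIMINARIES

### 3.1 Databases with Foreign Keys

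The foreign keys of the schema form an acyclic graph. The tuples of one designated relation are the *users*. That relation and all relations that reference it, directly or indirectly, are *private*. There are $r$ private relations, and our constants may depend on $r$. The remaining relations are public and fixed.

We regard each private tuple as carrying copies of all private tuples that it references, directly or indirectly. With these copies it fits in $b$ bits. An instance $\mathbf I$ is thus a subset of a public universe of at most $2^b$ tuples that satisfies the key constraints. We write $\mathbf I(R)$ for its tuples in relation $R$.

A user *owns* itself and every tuple that references it. A set of users *covers* a set of tuples $E$ if each tuple of $E$ has an owner among them.

### 3.2 Queries

An SJA query sums an integer weight over the results of a join, with predicates expressed by zero weights. It is a *key join* if one private atom reaches all other private atoms through equalities between foreign and primary keys. The private part of each join result is then determined by one tuple. Hence a workload $\mathbf Q=(Q_1,\dots,Q_d)$ of key joins has the form

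$$\mathbf Q(\mathbf I)=\sum_{t\in\mathbf I}a_t,$$

where $a_t\in\mathbb Z^d$ is a public function of $t$. Write $a(E)=\sum_{t\in E}a_t$. Let $A_{K,S}$ be the matrix with columns $a_t$, $t\in S$, restricted to the rows $K\subseteq[d]$. The norm $\|\cdot\|$ is $\ell_\infty$ unless stated otherwise.

### 3.3 Differential Privacy and Optimality

As in [10], two instances are *neighbors* if one is obtained from the other by deleting tuples that are covered by a single user. Let $\mathrm{dist}$ be the resulting path metric. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\Pr[\mathcal M(\mathbf I)\in Y]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in Y]+\delta$$

for all neighbors $\mathbf I,\mathbf I'$ and events $Y$. It is $\varepsilon$-DP if $\delta=0$.

In [11], neighbors differ by an entire user. Our mechanisms are private in that sense too, and our impossibility results in Section 5 require only that weaker form of privacy.

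**Definition 3.1.** The $\rho$-down-neighborhood of $\mathbf I$ consists of the instances $\mathbf I'\subseteq\mathbf I$ such that at most $\rho$ users cover $\mathbf I\setminus\mathbf I'$. Let $\mathcal L_\rho(\mathbf I)$ be the infimum of $\alpha$ such that some $\varepsilon$-DP mechanism has error at most $\alpha$, with probability at least $9/10$, on each of these instances. A mechanism is *$(\rho,c)$-optimal* if, for every $\mathbf I$, its error is at most $c\,\mathcal L_\rho(\mathbf I)$ with probability at least $9/10$.

Every instance in the neighborhood is within distance $\rho$ of $\mathbf I$, because the missing tuples can be deleted one owner at a time. Conversely, if $\mathrm{dist}(\mathbf I,\mathbf I')\le s$, then at most $s$ users cover the symmetric difference of $\mathbf I$ and $\mathbf I'$.

### 3.4 Tools

Sampling $y$ with probability proportional to $e^{-f(\mathbf I,y)}$ is $2\sigma$-DP when every $f(\cdot,y)$ has sensitivity $\sigma$ [22]. We use three further results.

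**Lemma 3.2 (Sparse vector technique; [13], [11, Lemma 3.8]).** *Let $f_1,f_2,\dots\ge0$ have sensitivity $1$. There is an $\varepsilon$-DP procedure such that, whenever $f_k(\mathbf I)=0$, it returns with probability at least $1-\beta$ an index $i\le k$ with $f_i(\mathbf I)=O(\varepsilon^{-1}\log(2k/\beta))$.*

**Lemma 3.3 ([27]).** *For vectors $v_t\in\mathbb R^j$, the zonotope $\sum_t[0,1]v_t$ has volume $\sum_{|S|=j}|\det(v_t)_{t\in S}|$.*

A set $\mathcal V\subseteq\mathbb R^d$ *shatters* $J\subseteq[d]$ with margin $\theta$ if there is $\xi\in\mathbb R^J$ with the following property. For every $\sigma\in\{\pm1\}^J$, some $v\in\mathcal V$ has $\sigma_k(v_k-\xi_k)\ge\theta$ for all $k\in J$.

**Lemma 3.4 ([2]).** *Let $\mathcal V\subseteq[-H,H]^d$ and $0<\theta\le H$. If $\mathcal V$ shatters no set of $M$ coordinates with margin $\theta$, then it can be covered by $\exp(O(M\log^2(2dH/\theta)))$ balls of $\ell_\infty$ radius $4\theta$.*

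## 4 MULTIPLE KEY-JOIN QUERIES

### 4.1 Volume Sensitivity

Put $g=\lfloor1/(2\varepsilon)\rfloor$, so that $1/4\le\varepsilon g\le1/2$. For a set of queries $K$ and a set of tuples $E$, let

$$\mathrm{vol}_K(E)=\sum_{S\subseteq E,\ |S|=|K|}|\det A_{K,S}|,\qquad \mathrm{vol}_\emptyset(E)=1.$$

By Lemma 3.3, this is the volume swept out by the answers to $K$ as the tuples of $E$ are fractionally withdrawn.

**Definition 4.1.** The *volume sensitivity* $\Delta(\mathbf I)$ is the maximum of $\mathrm{vol}_K(E)^{1/|K|}$ over all nonempty $K\subseteq[d]$, private relations $R$, and sets $E\subseteq\mathbf I(R)$ covered by at most $|K|g$ users.

For $|K|=1$, this is the largest absolute weight that $g$ users own in one query. Since weights are integers, $\Delta(\mathbf I)$ is either $0$ or at least $1$.

*Example 4.2.* Suppose the queries count tuples in intervals of dates, and each user of $\mathbf I$ happens to own at most $c$ counted tuples. An interval matrix has all its minors in $\{0,\pm1\}$. For $|K|=j$ we get $\mathrm{vol}_K(E)\le(egc)^j$, so $\Delta(\mathbf I)=O(c/\varepsilon)$. Our mechanism needs to be told neither $c$ nor that the queries are intervals.

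**Lemma 4.3.** *If $E\subseteq\mathbf I(R)$ is covered by at most $ng$ users and $|K|=j\le n$, then $\mathrm{vol}_K(E)\le\binom nj\Delta(\mathbf I)^j$. In particular, $\|a(E)\|\le n\Delta(\mathbf I)$.*

*Proof.* Split the users into $n$ blocks of size at most $g$. Every $j$-subset of $E$ is covered by some $j$ blocks. For each of the $\binom nj$ choices of blocks, the subsets that they cover contribute at most $\Delta(\mathbf I)^j$. The last claim is the case $j=1$. □

### 4.2 The Lower Bound

Only the subset sums of $E$ correspond to real instances, and they may be sparse in the zonotope. We pass from subset sums to volume with one halving step, in the spirit of [21].

**Theorem 4.4.** *For every key-join workload, every $\mathbf I$ and every $\rho\ge dg$, we have $\mathcal L_\rho(\mathbf I)\ge\Delta(\mathbf I)/2304$.*

*Proof.* Let $K$ and $E$ attain $\Delta=\Delta(\mathbf I)$, and put $j=|K|$. Restrict all vectors to $K$. Suppose that an $\varepsilon$-DP mechanism has error at most $\alpha$, with probability $9/10$, throughout the neighborhood.

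Delete every tuple that references a tuple of $E$, and then keep an arbitrary subset $E'$ of $E$. The result is a valid instance. The users covering $E$ also cover everything deleted, so this instance is in the neighborhood and within distance $jg$ of $\mathbf I$. Its answer is $a(E')$ plus a fixed vector.

Let $\mathcal P$ be a maximal set of the sums $a(E')$ with pairwise distances above $2\alpha$. The corresponding accuracy events are disjoint. By group privacy, each has probability at least $\frac9{10}e^{-j/2}$ on input $\mathbf I$. Therefore

$$|\mathcal P|\le\tfrac{10}{9}e^{j/2}\le1.84^j.$$

Let $Z=\sum_{t\in E}[0,1]a_t$ and $B=[-1,1]^K$. Every point of $[0,1]^E$ is the midpoint of a vertex of the cube and another point of the cube. Hence $Z\subseteq\frac12(\mathcal P+2\alpha B+Z)$, and

$$\Delta^j=\mathrm{vol}(Z)\le0.92^j\,\mathrm{vol}(Z+2\alpha B).$$

The body $Z+2\alpha B$ is a translate of the zonotope with the additional generators $4\alpha e_k$, $k\in K$. Lemma 3.3, and Lemma 4.3 with $n=j$, give

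$$\mathrm{vol}(Z+2\alpha B)=\sum_{K'\subseteq K}\mathrm{vol}_{K'}(E)(4\alpha)^{j-|K'|}\le\sum_{i=0}^j\binom ji^2\Delta^i(4\alpha)^{j-i}\le(\sqrt\Delta+2\sqrt\alpha)^{2j}.$$

Thus $\sqrt\Delta\le0.96(\sqrt\Delta+2\sqrt\alpha)$, which gives $\sqrt\Delta\le48\sqrt\alpha$. □

### 4.3 A Short Public List of Changes

Fix a threshold $\tau$ and let $\mathcal G_\tau=\{\mathbf I:\Delta(\mathbf I)\le\tau\}$. For $\tau>0$, define

$$\mathcal V_n=\{a(E):\ E\subseteq\mathbf I(R)\text{ for some }\mathbf I\in\mathcal G_\tau\text{ and }R,\ \ E\text{ is covered by at most }ng\text{ users}\}.$$

This set is public, since it ranges over all instances of $\mathcal G_\tau$. By Lemma 4.3 it lies in $[-n\tau,n\tau]^d$.

The main step is to show that $\mathcal V_n$ has a small cover, although it mixes the geometries of all these instances and $E$ may be enormous. We first show that, on any small set of queries, a few tuples nearly span the sum $a(E)$.

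**Lemma 4.5.** *Let $v\in\mathcal V_n$, let $J$ be a set of $M$ coordinates, and let $1\le j\le\min(n,M)$. After restriction to $J$, the vector $v$ is within Euclidean distance $eMn\tau/j^{3/2}$ of the span of at most $2j$ of the vectors $a_t$.*

*Proof.* Write $v=a(E)$ and work in $\mathbb R^J$. Let $\delta_t(S)$ be the Euclidean distance from $a_t$ to the span of the vectors indexed by $S$. Define

$$\Lambda=\min_{S\subseteq E,\ |S|<j}\ \sum_{t\in E}\delta_t(S).$$

The volume of a parallelepiped is the product of its successive heights. Summing over $t_j$ first and $t_1$ last gives

$$\Lambda^j\le\sum_{t_1,\dots,t_j\in E}\ \prod_{i=1}^j\delta_{t_i}(\{t_1,\dots,t_{i-1}\})=j!\sum_{|S|=j}\sqrt{\det(A_{J,S}^{\top}A_{J,S})}.$$

By the Cauchy–Binet formula, the square root is at most $\sum_{K\subseteq J,\,|K|=j}|\det A_{K,S}|$. Lemma 4.3 now yields

$$\Lambda^j\le j!\binom Mj\binom nj\tau^j,\qquad\text{so}\qquad\Lambda\le eMn\tau/j.$$

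Take a minimizing $S$, and let $p_t$ be the component of $a_t$ orthogonal to its span. If $\Lambda=0$, we are done. Otherwise, draw $t$ with probability $\|p_t\|_2/\Lambda$. The vector $\Lambda p_t/\|p_t\|_2$ has norm $\Lambda$ and mean $\sum_tp_t$.

An average of $j$ independent draws has mean squared error at most $\Lambda^2/j$. So for some outcome, $v$ is within $\Lambda/\sqrt j$ of the span of $S$ and the $j$ drawn tuples. □

The chosen tuples depend on $J$, and need not approximate $v$ on the other queries. The shattering dimension lets us argue about one set $J$ at a time.

**Lemma 4.6.** *For $1\le j\le n$, the set $\mathcal V_n$ has an $\ell_\infty$ cover with*

$$\text{radius }\ O\!\left(\sqrt{b+\log 2j}\cdot\frac{n\tau}{j}\right)\qquad\text{and size }\ \exp\!\big(O(j(b+\log2j)\log^2(2dj))\big).$$

*Proof.* Put $M=4j(b+6+\lceil\log_2j\rceil)$ and $\theta=8e\sqrt{M/j}\cdot n\tau/j$. Suppose that $\mathcal V_n$ shatters a set $J$ of $M$ coordinates with margin $\theta$ around $\xi$. Restrict all vectors to $J$.

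By Lemma 4.5, each $v\in\mathcal V_n$ is within Euclidean distance $\theta\sqrt M/8$ of one of at most $2^{2j(b+1)}$ subspaces of dimension at most $2j$. Its projection onto that subspace has Euclidean norm at most $n\tau\sqrt M$.

In each subspace, the ball of this radius has a $(\theta\sqrt M/8)$-net of size at most $(1+16n\tau/\theta)^{2j}\le(17j)^{2j}$. The union $\mathcal N$ of these nets satisfies

$$|\mathcal N|\le(17j\,2^{b+1})^{2j}<2^{M/2},$$

and every $v\in\mathcal V_n$ is within Euclidean distance $\theta\sqrt M/4$ of $\mathcal N$.

Let $v$ realize a sign pattern $\sigma$, and let $y\in\mathcal N$ be that close to $v$. Every coordinate with $\sigma_k(y_k-\xi_k)\le0$ has $|y_k-v_k|\ge\theta$, so there are at most $M/16$ such coordinates. One point $y$ therefore accounts for at most $\sum_{i\le M/16}\binom Mi\le2^{M/2}$ patterns. Fewer than $2^M$ patterns are realized, a contradiction.

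Now apply Lemma 3.4 with $H=j\theta\ge n\tau$. □

### 4.4 The Mechanism

The mechanism maintains a public estimate $y$ that is accurate for some *witness* instance near $\mathbf I$. The witness is never released. Each round adds to $y$ a correction from a short public list and halves the distance to the witness.

For sufficiently large constants $c_1$ and then $c_2$, set

$$L=\lceil c_1\log_2(2d)\rceil,\qquad\eta=\frac1{16(L+1)},$$

and let $m$ be the least power of two that is at least $c_2(b+L)L^3$.

For each power of two $n\in[m,2^L]$, apply Lemma 4.6 with $j=n/m$, and clip the centers to $[-n\tau,n\tau]^d$. Let $\mathcal C_n$ consist of all sums of $r$ centers minus $r$ centers. For one value $\gamma=O(\sqrt{b+L}\,m\tau)$, these lists have three properties:

- **(C1)** $|\mathcal C_n|\le e^{\eta n/16}$, by the choice of $c_2$.
- **(C2)** Every element of $\mathcal C_n$ has norm at most $2rn\tau$.
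- **(C3)** If $\mathbf X,\mathbf X'\in\mathcal G_\tau$ and $\mathrm{dist}(\mathbf X,\mathbf X')\le ng$, then $\mathbf Q(\mathbf X)-\mathbf Q(\mathbf X')$ is within $\gamma$ of $\mathcal C_n$.

For (C3), split $\mathbf X\setminus\mathbf X'$ and $\mathbf X'\setminus\mathbf X$ by relation. Each part has its sum in $\mathcal V_n$. The same split and Lemma 4.3 show that, for any two instances and any integer $n\ge0$,

$$\mathrm{dist}(\mathbf X,\mathbf X')\le ng\ \Longrightarrow\ \|\mathbf Q(\mathbf X)-\mathbf Q(\mathbf X')\|\le rn\big(\Delta(\mathbf X)+\Delta(\mathbf X')\big).\tag{2}$$

For a tolerance $\omega$, define the score

$$\mathrm{len}_\omega(\mathbf I,y)=\min\{\mathrm{dist}(\mathbf I,\mathbf X)/g:\ \mathbf X\in\mathcal G_\tau,\ \|\mathbf Q(\mathbf X)-y\|\le\omega\}.$$

The procedure $\mathrm{Select}(Y,\omega)$ draws $y\in Y$ with probability proportional to $\exp(-\eta\,\mathrm{len}_\omega(\mathbf I,y))$. In each use, finitely many candidates have finite score, and which ones they are does not depend on $\mathbf I$. If there are none, the current estimate is kept.

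**Algorithm 1: Multiple key-join queries.** *Input:* $\mathbf I,\varepsilon,\beta$.

1. Choose $\tau$ by applying Lemma 3.2 to $\mathrm{dist}(\mathbf I,\mathcal G_\tau)$ for $\tau=0,1,2,4,\dots$, with parameters $\varepsilon/2$ and $\beta/2$. If $\tau=0$, return $0$.
2. Set $\omega\leftarrow\tau$ and $y\leftarrow\mathrm{Select}(\tau\mathbb Z^d,\omega)$.
3. For $n=2^L,2^{L-1},\dots$ while $n\ge m$, set $\omega\leftarrow\omega+\gamma$ and $y\leftarrow\mathrm{Select}(y+\mathcal C_n,\omega)$.
4. Return $y$.

**Theorem 4.7.** *For every key-join workload and $0<\varepsilon,\beta\le1/2$, Algorithm 1 is $\varepsilon$-DP. On every instance $\mathbf I$, with probability at least $1-\beta$, its maximum error is*

$$O\Big(\big((b+\log d)^{3/2}\log^4d+\log d\,\log(1/\beta)+\log\log(4+\Delta(\mathbf I))\big)\cdot\Delta(\mathbf I)\Big).$$

*Proof.* **Privacy.** Each score has sensitivity $1/g\le4\varepsilon$. A call to Select therefore costs at most $8\eta\varepsilon=\varepsilon/(2(L+1))$. There are at most $L+1$ calls, and line 1 costs $\varepsilon/2$.

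**The threshold.** With probability at least $1-\beta/2$,

$$\tau\le2\Delta(\mathbf I)\qquad\text{and}\qquad\lambda:=\frac{\mathrm{dist}(\mathbf I,\mathcal G_\tau)}g=O\Big(\log\frac{\log(4+\Delta(\mathbf I))}\beta\Big).$$

Condition on such a $\tau$, and let $\mathbf I^*\in\mathcal G_\tau$ be nearest to $\mathbf I$. By (2),

$$\|\mathbf Q(\mathbf I)-\mathbf Q(\mathbf I^*)\|\le3r\lceil\lambda\rceil\Delta(\mathbf I).\tag{3}$$

If $\tau=0$, then $\mathbf Q(\mathbf I^*)=0$ and we are done. Otherwise, let $n^*$ be the least power of two that is at least $\max\{m,\ 8\lambda,\ (32/\eta)\ln(4/\beta)\}$. Put $n_0=\max(2^L,n^*)$.

**The first estimate.** Some lattice point is within $\tau$ of $\mathbf Q(\mathbf I^*)$, and so has score at most $\lambda$.

Let $i\ge n_0/2$ be an integer. A point of score at most $i$ has a witness within distance $2ig$ of $\mathbf I^*$. By (2), the point lies within $(4ri+1)\tau$ of $\mathbf Q(\mathbf I^*)$. There are at most $(8ri+3)^d$ such lattice points. Since $i\ge2^{L-1}$, this is at most $e^{\eta i/4}$ when $c_1$ is large.

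Using $\lambda\le i/4$, the probability that line 2 returns a score above $n_0/2$ is at most

$$\sum_{i>n_0/2}e^{\eta\lambda}\,e^{\eta i/4}\,e^{-\eta(i-1)}\le\frac4\eta e^{-\eta n_0/4}\le e^{-\eta n_0/8}\le\frac\beta4 .$$

The middle inequality again uses that $c_1$ is large.

**The corrections.** Consider a round with $n\ge n^*$ that starts from a point $y$ of score at most $n/2$. Its witness $\mathbf X$ is within distance $ng$ of $\mathbf I^*$. By (C3), some candidate in $y+\mathcal C_n$ is within the increased tolerance of $\mathbf Q(\mathbf I^*)$. That candidate has score at most $\lambda\le n/8$.

By (C1), the selected score exceeds $n/4$ with probability at most

$$e^{\eta n/16}e^{-\eta(n/4-n/8)}=e^{-\eta n/16}.$$

Otherwise the hypothesis holds for the next round. Summed over $n=n^*,2n^*,\dots$, these failure probabilities are at most $2e^{-\eta n^*/16}\le\beta/4$.

**The error.** After the rounds with $n\ge n^*$, of which there may be none, the score is at most $n^*/2$. The tolerance is at most $\tau+L\gamma$. By (2),

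$$\|y-\mathbf Q(\mathbf I^*)\|\le\tau+L\gamma+2rn^*\tau.$$

By (C2), the remaining rounds move $y$ by at most $2rn^*\tau$ in total. Finally, $L\gamma=O((b+L)^{3/2}L^4\tau)$ and $n^*=O(m+\lambda+L\log(1/\beta))$. Adding (3) proves the bound. □

**Corollary 4.8.** *For every key-join workload and $\varepsilon\le1/2$, there is an $\varepsilon$-DP mechanism that is $(dg,c)$-optimal for maximum error, where*

$$c=O\Big((b+\log d)^{3/2}\log^4d+\log\log\big(4+\max_t\|a_t\|\big)\Big).$$

*Proof.* Combine Theorems 4.4 and 4.7 with $\beta=1/10$. Hadamard's inequality gives $\Delta(\mathbf I)\le2^b\sqrt d\max_t\|a_t\|$. □

## 5 WHERE INSTANCE OPTIMALITY FAILS

### 5.1 Why Rigid Users Are Hard

Section 4 relies on the fact that a user who contributes a complicated vector can move the answer in many directions by withdrawing tuples. This makes the instance hard for the tailored mechanism as well. Optimality fails when withdrawing tuples does little more than shorten the user's vector.

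In this section every tuple has one owner, and $\mathbf Q(\mathbf I)=\sum_u\phi(\mathbf I_u)$. Here $\mathbf I_u$ is the set of rows of user $u$, with the user identifier removed.

Call such a workload *$\kappa$-rigid* in a given norm if there are $W>0$ and, for each $z\in\{0,1\}^\kappa$, a vector $v_z$ and a set of rows $T_z$ such that:

1. $\|v_z\|\le1$, and $\|v_z-v_{z'}\|\ge1$ for $z\ne z'$;
2. $\phi(T_z)=Wv_z$;
3. every $T\subseteq T_z$ satisfies $\|\phi(T)-F_z(T)v_z\|\le W/\kappa$ for some $F_z(T)\in[0,W]$.

We allow enough identifiers for $s=\lfloor\kappa/(2\varepsilon)\rfloor$ users.

**Lemma 5.1.** *If a workload is $\kappa$-rigid with $\kappa\ge4$, then every $(\rho,c)$-optimal $\varepsilon$-DP mechanism for that norm has $c\ge\kappa/24$, for every $\rho$.*

*Proof.* Let $\mathbf I_z$ have $s$ users, each holding $T_z$. On an input $\mathbf X$, the mechanism tailored to $\mathbf I_z$ outputs

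$$\Big(\sum_{u=1}^sF_z(\mathbf X_u\cap T_z)+\mathrm{Lap}(W/\varepsilon)\Big)v_z.$$

It is $\varepsilon$-DP. On every sub-instance of $\mathbf I_z$, its error is at most $sW/\kappa+(W/\varepsilon)\ln10$ with probability $9/10$. Hence $\mathcal L_\rho(\mathbf I_z)\le3W/\varepsilon$.

Suppose that one $\varepsilon$-DP mechanism has error below $sW/2$, with probability at least $1/2$, on every $\mathbf I_z$. These $2^\kappa$ accuracy events are disjoint. Each has probability at least $\frac12e^{-\kappa/2}$ on the empty instance, which is impossible for $\kappa\ge4$. So on some $\mathbf I_z$, the error is at least $sW/2\ge\kappa W/(8\varepsilon)$ with probability above $1/2$. □

Two simple examples show that the parameters of Corollary 4.8 are needed.

*The tuple width.* Let $T_z$ be a single row that stores $z\in\{0,1\}^d$, and sum the rows. This workload is $d$-rigid. For fixed $\varepsilon$ it has $b=O(d)$, so the ratio is $\Omega(b)$.

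*The neighborhood.* Let $T_z=\{k:z_k=1\}$, and count the rows by $k$. Now $b=O(\log(d/\varepsilon))$. For $d\ge4$, the packing argument above still forces error $d/(8\varepsilon)$. A constant output shows that $\mathcal L_\rho(\mathbf I_z)\le\rho$, so $c\rho\ge d/(8\varepsilon)$. If the neighborhood allowed only whole users to withdraw, the tailored error would be at most $3/\varepsilon$ at every radius. The partial withdrawals of Definition 3.1 are therefore essential.

### 5.2 Many-to-Many Joins

A many-to-many join can make a user rigid even when tuples are short. The user stores all possible server replies of a private information retrieval scheme, and the join performs the decoding. We use the two-server scheme of Dvir and Gopi in the following form.

**Lemma 5.2 ([12]).** *For every $N$ there are $h=N^{o(1)}$, elements $u_1,\dots,u_N$ of $G=\mathbb Z_6^h$, a map $\mathrm{Ans}:\{0,1\}^N\times G\to\{0,1\}^{O(h)}$ and a decoder $\mathrm{Dec}$ such that, for all $x$, $i$ and $q\in G$,*

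$$\mathrm{Dec}\big(i,q,\mathrm{Ans}(x,q),\mathrm{Ans}(x,q+u_i)\big)=x_i.$$

**Theorem 5.3.** *Fix $\varepsilon\le1/2$. For all sufficiently large $d$, there is a workload of $d$ SJA queries with nonnegative weights and $b=d^{o(1)}$, over the join*

$$\mathrm{User}(id)\bowtie R_1(id,q_1,w_1)\bowtie R_2(id,q_2,w_2),$$

*such that the following hold for maximum error and every radius $\rho$.*

*(a) Every $(\rho,c)$-optimal $\varepsilon$-DP mechanism has $c\ge d/24$.*

*(b) Every $(\rho,c)$-optimal $(\varepsilon,1/d)$-DP mechanism has $c\ge d^{1/4}/\mathrm{polylog}\,d$.*

*Proof.* Apply Lemma 5.2 with $N=d^4$. Let $P_i$ be the permutation matrix on $G$ with ones at the positions $(q,q+u_i)$, and let $\bar P$ be the average of all the $P_i$.

Partition $[N]$ uniformly at random into blocks $B_1,\dots,B_d$ of size $d^3$. Let $P^{(k)}$ be the average of $P_i$ over $i\in B_k$. The characters $\chi$ of $G$ form an orthogonal eigenbasis of $P^{(k)}-\bar P$, with eigenvalues

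$$\frac1{d^3}\sum_{i\in B_k}\chi(u_i)-\frac1N\sum_{i=1}^N\chi(u_i).$$

Apply Hoeffding's inequality for sampling without replacement to the real and imaginary parts. Each eigenvalue exceeds $1/d$ in modulus with probability at most $4e^{-d/8}$. Since $h=d^{o(1)}$, we have $4d\,6^he^{-d/8}<1$ for large $d$. So we can fix a partition with

$$\|P^{(k)}-\bar P\|_{\mathrm{op}}\le1/d\qquad\text{for all }k.\tag{4}$$

In query $Q_k$, give a join result the weight

$$\big|\{i\in B_k:\ q_2=q_1+u_i\ \text{ and }\ \mathrm{Dec}(i,q_1,w_1,w_2)=1\}\big|.$$

The tuples have $O(h+\log(d/\varepsilon))=d^{o(1)}$ bits.

For $z\in\{0,1\}^d$, define $\tilde z\in\{0,1\}^N$ by $\tilde z_i=z_k$ for $i\in B_k$. Let $T_z$ contain the rows $(q,\mathrm{Ans}(\tilde z,q))$, $q\in G$, in both $R_1$ and $R_2$. A subset $T\subseteq T_z$ is described by two indicator vectors $x,y\in\{0,1\}^G$. Since decoding is always correct,

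$$\phi_k(T)=z_k\,d^3\,x^\top P^{(k)}y.$$

Take $v_z=z$, $W=d^3|G|$ and $F_z(T)=d^3x^\top\bar Py\in[0,W]$. Then $\phi(T_z)=Wz$, and (4) gives

$$|\phi_k(T)-F_z(T)z_k|\le d^3\|x\|_2\|y\|_2/d\le W/d.$$

The workload is $d$-rigid, and Lemma 5.1 proves (a).

For (b), we use the fingerprinting bound of Bun, Ullman and Vadhan [6]. For some $s=\sqrt d/\mathrm{polylog}\,d$, no $(1,o(1/s))$-DP algorithm estimates the mean of $s$ arbitrary vectors in $\{0,1\}^d$ to maximum error $1/3$ with probability $2/3$. Privacy there is with respect to replacing one vector.

Give user $u\in[s]$ the rows $T_{z_u}$, so that $\mathbf Q=W\sum_uz_u$. A replacement is one deletion followed by one insertion. An $(\varepsilon,1/d)$-DP mechanism is thus $(1,3/d)$-DP in the vectors. On some such instance, its error exceeds $sW/3$ with probability above $1/3$.

The mechanism tailored to that instance outputs

$$\sum_{u=1}^s\big(F_{z_u}(\mathbf X_u\cap T_{z_u})+\mathrm{Lap}(W/\varepsilon)\big)z_u,$$

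with independent noise for each user. It is $\varepsilon$-DP. By Bernstein's inequality and a union bound over the queries, its error on every sub-instance is $O(W\sqrt{s\log d})$ with probability $9/10$. The ratio is therefore $\Omega(\sqrt{s/\log d})$. □

Part (a) is nearly tight. For a query with nonnegative weights, R2T [10] has error $O(\varepsilon^{-1}\log\mathrm{GS}\cdot\log(\log\mathrm{GS}/\beta))$ times the downward sensitivity, where $\mathrm{GS}$ bounds the global sensitivity. The downward sensitivity of each query is at most $2\mathcal L_1(\mathbf I)$, and here $\log\mathrm{GS}=d^{o(1)}$. Running R2T on each query with budget $\varepsilon/d$ and $\beta=1/(10d)$ thus achieves ratio $d^{1+o(1)}$.

### 5.3 Euclidean Error

In the $\ell_2$ metric used in [11], one table is enough to make a user rigid. The construction uses the classical encoding of a low-degree polynomial by its restrictions to lines.

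**Theorem 5.4.** *For every $\varepsilon\le1/2$ and integer $\ell\ge2$, there is a key-join workload with $d=4^{\ell(\ell+1)}$ and $b=O(\log(d/\varepsilon))$ such that the following holds for $\ell_2$ error. Every $(\rho,c)$-optimal $\varepsilon$-DP mechanism, at any radius, has $c\ge2^\ell/24$.*

*Proof.* Let $\kappa=2^\ell$, and let $\mathbb F$ be the field of size $q=\kappa^2$. Identify $z\in\{0,1\}^\kappa$ with the multilinear polynomial $p_z$ in $\ell$ variables that has coefficients $z$.

A row is a triple $(x,y,f)$, where $x,y\in\mathbb F^\ell$ and $f$ is a univariate polynomial of degree at most $\ell$. There is one query for each $(w,c)\in\mathbb F^\ell\times\mathbb F$. It gives this row the weight

$$|\{t\in\mathbb F:\ x+ty=w,\ f(t)=c\}|.$$

Let $T_z$ contain the row $(x,y,\,t\mapsto p_z(x+ty))$ for every $x,y$. Let $v_z$ be $q^{-\ell/2}$ times the indicator of the graph of $p_z$. Distinct polynomials agree on at most an $\ell/q\le1/2$ fraction of the points, so $\|v_z-v_{z'}\|_2\ge1$. Also $\phi(T_z)=Wv_z$ for $W=q^{3\ell/2+1}$.

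For $T\subseteq T_z$, the vector $\phi(T)$ is supported on the graph of $p_z$, so we may regard it as a function of $w$. Its component along $v_z$ has length $F_z(T)=|T|q^{1-\ell/2}\in[0,W]$.

To bound the remaining component, let $\psi:\mathbb F^\ell\to\mathbb R$ have sum zero and $\|\psi\|_2=1$. For uniform $x,y$, the points $x+ty$ are uniform and pairwise independent. The Cauchy–Schwarz inequality gives

$$|\langle\phi(T),\psi\rangle|\le q^\ell\Big(\sum_{x,y}\Big(\sum_t\psi(x+ty)\Big)^2\Big)^{1/2}=q^\ell q^{(\ell+1)/2}=W/\kappa.$$

The workload is $\kappa$-rigid in $\ell_2$, and Lemma 5.1 applies. □

## 6 COMPUTATION AND OPEN QUESTIONS

Algorithm 1 searches over all instances, and we make no claim of practicality. It cannot in general run in time polynomial in $b$, the size of the workload and the number $N$ of users, unless one-way functions do not exist. For counting queries with one row per user, Hadamard's inequality gives $\Delta=O(\sqrt N/\varepsilon)$. The error (1) is then $o(N)$ for $d=\tilde O(N^2)$ when $N$ is a large polynomial in $b$, and Ullman [28] showed that such accuracy is intractable.

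We leave open whether time polynomial in $2^b$ and $d$ suffices. We also do not know the right exponent of $b$ in the ratio, which lies between $1$ and $3/2$, or whether an analogue of Corollary 4.8 holds when the tailored mechanism may use approximate DP.

## REFERENCES

[1] M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44(4), 1997.

[3] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[4] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

[5] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

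[6] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[7] H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

[8] A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. *STOC*, 2007.

[9] T. Dick, A. Kulesza, Z. Sun, and A. T. Suresh. Subset-based instance optimality in private estimation. *ICML*, 2023.

[10] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. *SIGMOD*, 2022.

[11] W. Dong, D. Sun, and K. Yi. Better than composition: How to answer multiple relational queries under differential privacy. *SIGMOD*, 2023.

[12] Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. *J. ACM* 63(4), 2016.

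[13] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9(3–4), 2014.

[14] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

[15] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[16] B. Ghazi, X. Hu, R. Kumar, and P. Manurangsi. Differentially private data release over multiple tables. *PODS*, 2023.

[17] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[18] Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. *NeurIPS*, 2021.

[19] I. Kotsogiannis, Y. Tao, X. He, M. Fanaeepour, A. Machanavajjhala, M. Hay, and G. Miklau. PrivateSQL: A differentially private SQL query engine. *PVLDB* 12(11), 2019.

[20] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

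[21] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7(2), 1986.

[22] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[23] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

[24] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[25] Y. Qiu, X. Xiao, and Y. Yang. DP-S4S: Accurate and scalable select-join-aggregate query processing with user-level differential privacy. arXiv:2603.14994, 2026.

[26] A. Roth. Differential privacy and the fat-shattering dimension of linear queries. *APPROX-RANDOM*, 2010.

[27] G. C. Shephard. Combinatorial properties of associated zonotopes. *Canad. J. Math.* 26(2), 1974.

[28] J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. *STOC*, 2013.
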